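\documentclass[11pt,reqno]{amsart}
\usepackage{amsfonts,amssymb,a4wide}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{problem}[thm]{Problem}
\newtheorem{asum}{Assumption}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[The value of an insurer's regime-switching game]{When Does the Markov Regime-Switching Investment Game of an Insurer Have a Value?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we study the investment game between an insurer with exponential utility and a regime-switching market. As in the formulation of Menoukeu-Pamen and Momeya, the market distorts the Brownian drift and the claim intensity with full information, but chooses the rate matrix of the chain from the history of the Brownian motion and the claims only. We assume that the claims have a suitable exponential moment, that the controls of the market range over nondegenerate compact intervals, and that the candidate optimal distortion is interior in at least one regime. First, we prove that the game has a value if and only if the interest rate is the same in all regimes. Second, when the interest rates differ and the transition rates range over intervals of length $\Delta$ within fixed positive bounds, we prove that the minimax gap is of exact order $\Delta$. The gap is $o(\Delta)$ if the distortion is fixed, and zero if the rate matrix may depend on the past of the chain. The proof shows that rapid oscillations of the drift let the market send itself information at no cost.
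\end{abstract}

\maketitle

\section{Introduction}

Robust utility maximization is usually treated as a zero-sum game. The agent chooses a portfolio, the market chooses a probability measure, and one looks for a saddle point. The robust portfolio is then the optimal portfolio of a single least favourable model. When the family of measures is convex and suitably compact, this procedure is justified by minimax theorems; see e.g.\ \cite{SW}.

Elliott and Siu \cite{ES} introduced such a game for an insurer in an economy driven by a Markov chain. The market controls a distortion $\theta$ of the Brownian drift and of the claim intensity, together with the rate matrix $C$ of the chain. Their explicit solution for exponential utility assumes a zero interest rate. Menoukeu-Pamen and Momeya \cite{MM} approach the game by a maximum principle, and propose a saddle point for an interest rate that depends on the regime. In their formulation the two controls of the market carry different information. The distortion may depend on the whole past, whereas the rate matrix is predictable for the filtration of the Brownian motion and the claims. The transition rates therefore react to the current regime, through the row of $C$ that is in use, but have no direct access to earlier regimes. The usual convexity argument does not apply to this family of measures. It is natural to ask whether the game has a value at all, and we have not found this question in the literature.

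Worst-case transition rates have been studied for deterministic rates in \cite{Chr}, for Markov and non-Markov chains in \cite{KDS}, and for fully path-dependent rates in \cite{DH}. In those works the adversary has no second, better informed control. Our market is closer to a team of two agents with a nonclassical information pattern in the sense of Witsenhausen \cite{Wit}. It is known from finite examples that a game against a team may have no value \cite{vSK}; see \cite{HY} for existence results for games between teams. Such examples do not decide the present case. Indeed, with a constant interest rate the family of measures is of the same kind and a saddle point exists.

In this paper, we answer the question under a moment condition on the claims and an interiority condition in one regime. If the transition rates range over nondegenerate intervals, the game has a value exactly when the interest rate does not depend on the regime. This holds for every horizon and every initial surplus, however short the intervals are. We also determine the order of the gap between the upper and the lower value. For intervals of a common length $\Delta$ within fixed positive bounds, a nonzero gap lies between two positive multiples of $\Delta$. If $\theta$ is fixed, the gap is only $o(\Delta)$. The first order gap thus comes from the interaction of the two controls.

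The mechanism is the following. Near the horizon, the market prefers a low interest rate when the surplus is above a certain threshold, and a high one when it is below. We show that the Brownian motion and the claims do not determine on which side the optimal surplus lies. The distortion $\theta$ has this information, and can transmit it by oscillating rapidly. Against a portfolio that is fixed in advance, the oscillation costs nothing in the limit. The idea of hiding a message in an almost costless perturbation of a control goes back to Bismut \cite{Bis} and to Sandell and Athans \cite{SA}. Here the perturbation is bounded and is seen only through Brownian noise, so the limit is a noisy Gaussian channel. Since we have no dynamic programming principle for the rate matrix, we work with estimates that are uniform over all rate matrices.

The paper is organized as follows. Section \ref{sec:model} describes the game. Section \ref{sec:main} states the main result and develops two tools, the game with frozen rates and the signalling theorem. Section \ref{sec:app} treats a constant interest rate, a market with full recall, and a fixed distortion. Section \ref{sec:concl} concludes, and the main result is proved in the Appendix.

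\section{Model and Problem Formulation}\label{sec:model}

Fix $T>0$ and a complete probability space $(\Omega,\F,P)$. Let $\alpha$ be a Markov chain on $\{1,\dots,D\}$, $D\ge2$, with a fixed initial state and transition rates $\lambda_{ij}>0$, $i\ne j$. Denote by $\Phi_j$ the process that counts its jumps into $j$. Given $\alpha$, let $N(\mathrm dt,\mathrm d\zeta)$ be a Poisson random measure with intensity $\nu_{\alpha_{t-}}(\mathrm d\zeta)\dd t$, where each $\nu_i$ is a finite nonzero measure on $(0,\infty)$. The aggregate claims are $Z_t=\int_0^t\int\zeta\,N(\mathrm ds,\mathrm d\zeta)$. Let $B$ be a Brownian motion independent of $(\alpha,N)$. We use two augmented filtrations:
\[
\mathbb F=(\F_t)\ \text{ generated by }(B,N,\alpha),\qquad \mathbb G=(\G_t)\ \text{ generated by }(B,N).
\]

In regime $i$, the premium rate is $a_i\geq 0$, the interest rate is $r_i\ge0$, and the stock has mean return $\mu_i$ and volatility $\sigma_i>0$. Put $m_i=(\mu_i-r_i)/\sigma_i$. A portfolio is an $\mathbb F$-predictable process $\pi$ with $E\int_0^T\pi_t^2\dd t<\infty$, which represents the amount held in the stock. We identify it with $u_t=\sigma_{\alpha_{t-}}\pi_t$. The surplus $X=X^u$ satisfies
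\begin{equation}\label{X}
\mathrm dX_t=(a_{\alpha_t}+r_{\alpha_t}X_t)\dd t+u_t(m_{\alpha_t}\dd t+\mathrm dB_t)-\mathrm dZ_t,\qquad X_0=x_0\in\mathbb R .
\end{equation}

Fix an interval $\Theta=[\theta^-,\theta^+]\subset(-1,\infty)$ and constants $0<\underline C<\overline C$. A \emph{scenario} is a pair of $\mathbb F$-predictable processes $\theta$ and $C=(C_{ij})_{i\ne j}$ with $\theta_t\in\Theta$ and $C_{ij}(t)\in[\underline C,\overline C]$. It defines a measure $Q=Q^{\theta,C}$, whose density process $G=G^{\theta,C}$ is given by $G_0=1$ and
\begin{equation}\label{G}
\frac{\mathrm dG_t}{G_{t-}}=\theta_t\dd B_t+\int\theta_t\,\widetilde N(\mathrm dt,\mathrm d\zeta)+\sum_{j\ne\alpha_{t-}}\Big(\frac{C_{\alpha_{t-}j}(t)}{\lambda_{\alpha_{t-}j}}-1\Big)\dd\widetilde\Phi_j(t).
\end{equation}
Here a tilde denotes compensation under $P$. Under $Q$, the process $B$ has drift $\theta$, the claims have intensity $(1+\theta)\nu_\alpha$, and the chain has rates $C$. We write $B^Q$, $\widetilde N^Q$ and $\widetilde\Phi^Q_j$ for the processes compensated under $Q$.

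Let $[C^l_{ij},C^u_{ij}]\subset[\underline C,\overline C]$ be given intervals, and put
\[
\Delta_{ij}=C^u_{ij}-C^l_{ij},\qquad\Delta=\max_{i\ne j}\Delta_{ij}.
\]
Following \cite[Section 4.2]{MM}, we call a scenario \emph{admissible} if $C$ is $\mathbb G$-predictable and $C_{ij}(t)\in[C^l_{ij},C^u_{ij}]$. Let $\mathcal Q$ be the set of the corresponding measures. For $U(x)=-e^{-\beta x}$ with $\beta>0$, define
\[
\underline V=\sup_u\inf_{Q\in\mathcal Q}E_Q[U(X^u_T)],\qquad \overline V=\inf_{Q\in\mathcal Q}\sup_uE_Q[U(X^u_T)].
\]

\begin{problem}
Decide when the game has a value, that is, when $\underline V=\overline V$. If it has none, find the size of $\overline V-\underline V$.
\end{problem}

\begin{rem}\label{rem:model}
This is \textup{\cite[Problem 4.5]{MM}} with two adjustments. First, we keep $1+\theta$ and the rates away from zero, so that all the measures are equivalent. Second, we drop the constraint $X\ge0$. No portfolio satisfies it, since arbitrarily many claims may arrive and the stock does not hedge them. All references to \textup{\cite{MM}} are to the preprint dated October 2014.
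\end{rem}

\section{A criterion for the existence of a value}\label{sec:main}

\subsection{The main result}
Put $\overline R=\exp(T\max_ir_i)$ and $\kappa_i=\int(e^{\beta\zeta}-1)\,\nu_i(\mathrm d\zeta)$. The first assumption is in force throughout the paper.

\begin{asum}\label{A1}
There is $q>1$ such that $\int e^{q\beta\overline R\zeta}\,\nu_i(\mathrm d\zeta)<\infty$ for all $i$.
\end{asum}

\begin{asum}\label{A2}
There is a regime $n$ such that $\theta^-<\kappa_n-m_n<\theta^+$.
\end{asum}

The number $\kappa_n-m_n$ is the distortion proposed in \cite[Theorem 4.7]{MM} for regime $n$. Assumption \ref{A2} asks that it be interior in at least one regime.

\begin{thm}[Size of the minimax gap]\label{main}
Under Assumption \ref{A1}, there is $K<\infty$ such that
\begin{equation}\label{upper}
0\le\overline V-\underline V\le K\Delta .
\end{equation}
If Assumption \ref{A2} also holds, with regime $n$, there is $c>0$ such that
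\begin{equation}\label{lower}
\overline V-\underline V\ge c\,\Delta_{nj}\qquad\text{for every $j$ with }r_j\ne r_n .
\end{equation}
The constants depend on the intervals $[C^l_{ij},C^u_{ij}]$ only through $\underline C$ and $\overline C$.
\end{thm}

\begin{proof}
See the Appendix.
\end{proof}

\begin{cor}\label{cor}
Suppose that Assumptions \ref{A1} and \ref{A2} hold and that $\Delta_{ij}>0$ for all $i\ne j$. Then the following are equivalent:
\begin{enumerate}
\item the game has a saddle point;
\item the game has a value;
\item $r_1=\dots=r_D$.
\end{enumerate}
\end{cor}

\begin{proof}
Clearly (1) implies (2), and (2) implies (3) by \eqref{lower}. Theorem \ref{const} below shows that (3) implies (1).
\end{proof}

\begin{rem}
The saddle point in \textup{\cite[Theorem 4.7]{MM}} is derived by separating the surplus from the regime. The differential equation obtained there for the separated factor still contains the term $rX$. Corollary \ref{cor} shows that, under its hypotheses and with regime-dependent interest, no other formula can take its place.
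\end{rem}

\subsection{The game with frozen rates}
Multiplying all monetary quantities by $\beta$, we assume from now on that $\beta=1$. Put
\[
\xi^u=e^{-X^u_T},\qquad L(u,Q)=E_Q[\xi^u],\qquad \overline L=\inf_u\sup_{Q\in\mathcal Q}L(u,Q),\qquad\underline L=\sup_{Q\in\mathcal Q}\inf_uL(u,Q).
\]
The insurer minimizes the loss $L$, and $\overline V-\underline V=\overline L-\underline L$. With $R_t=\exp\int_0^tr_{\alpha_s}\dd s$ we have
\[
X^u_t=X^0_t+R_tI^u_t,\qquad I^u_t=\int_0^tR_s^{-1}u_s(m_{\alpha_s}\dd s+\mathrm dB_s).
\]
Let $P^m$ be the measure with density $\mathcal E(-\int m_\alpha\dd B)_T$, where $\mathcal E$ is the stochastic exponential. Let $J_t$ be the number of jumps of $\alpha$ in $(t,T]$.

The letters $K$ and $c$ denote positive constants that may change from line to line. They never depend on the scenario, the portfolio or the intervals $[C^l_{ij},C^u_{ij}]$. Since all drifts and intensities are bounded, for every $p<\infty$, $s>0$, scenario and stopping time $\tau\le T$,
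\begin{equation}\label{mom}
E[G_T^p+G_T^{-p}]\le K_p,\qquad E_Q\big[e^{q\overline R(Z_T-Z_\tau)+sJ_\tau}\,\big|\,\F_\tau\big]\le K_s .
\end{equation}
In particular, $\xi^0$ is bounded in $L^q(Q)$, and $\xi^u\in L^p(Q)$ for $p<q$ if $u$ is bounded. If $\widehat C=C$ on $[0,s]$, the ratio $\rho=G^{\theta,\widehat C}/G^{\theta,C}$ satisfies
\begin{equation}\label{rho}
|\log\rho_t|\le K\|\widehat C-C\|_\infty(1+J_s-J_t),\qquad t\ge s .
\end{equation}

\begin{lem}\label{bounded}
Suppose that $L(u,Q)<\infty$ for one scenario. For each $\eps>0$ there is a bounded portfolio $u'$ with $L(u',Q')\le L(u,Q')+\eps$ for all scenarios $Q'$.
\end{lem}

\begin{proof}
For $s\in(0,1)$ we have $\xi^{su}=(\xi^u)^s(\xi^0)^{1-s}\le\xi^u+(1-s)\xi^0$. It therefore suffices to approximate $\xi^{su}$ in $L^1(Q')$, uniformly in $Q'$. By H\"older's inequality, $\xi^{su}$ has a finite $Q$-moment of some order greater than one. By \eqref{mom}, this property is the same under $Q$, $P$ and $P^m$.

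Enlarge $\mathbb F$ by the whole path of $(\alpha,N)$. In this filtration $X^0_T+sR_TI^u_t$, $t\le T$, is a $P^m$-martingale. By Doob's inequality, $\Xi=\sup_t\exp(-X^0_T-sR_TI^u_t)$ belongs to $L^p(P)$ for some $p>1$. Let $u_l$ equal $su\one_{\{|u|\le l\}}$ until $|I^{u_l}-sI^u|$ reaches $1$, and zero afterwards. Then $\xi^{u_l}\le e^{\overline R}\,\Xi$ and $\xi^{u_l}\to\xi^{su}$ in probability. The convergence thus holds in $L^p(P)$, and \eqref{mom} completes the proof.
\end{proof}

Hence all infima over portfolios may be taken over bounded ones. We shall use Sion's theorem \cite{Sion}: if a real function on a product of two convex sets, one of them compact, is convex and lower semicontinuous in the first variable and concave and upper semicontinuous in the second, then $\inf\sup=\sup\inf$. The argument of the next lemma is classical; compare \cite{Ben,CE}.

\begin{lem}\label{minimax}
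Let $\theta$ range over all $\Theta$-valued predictable processes. Let $C$ either be fixed, or range over all $\mathbb F$-predictable processes with values in the given intervals. The game against the resulting family of measures has a value. If the insurer is restricted to $|u|\le b$, it has a saddle point.
\end{lem}

\begin{proof}
A convex combination of two solutions of \eqref{G} solves \eqref{G}, with a predictable convex combination of the two controls. So the set of densities is convex. Suppose that a sequence of densities converges in $L^2$. The limit is positive by \eqref{mom}. The It\^o isometry then shows that the distortions, and the rates out of the current state, converge in $\mathrm dt\otimes P$-measure. The limit therefore belongs to the set. By \eqref{mom}, the set is weakly compact in every $L^p$, $1<p<\infty$.

For bounded $u$, the loss is linear and continuous in the density when $p$ is large. It is convex in $u$, and weakly lower semicontinuous on $L^2(\mathrm dt\otimes P)$ by Fatou's lemma. Sion's theorem and Lemma \ref{bounded} give the first assertion. The second follows because $\{|u|\le b\}$ is weakly compact.
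\end{proof}

Let $\Pi$ be the projection of $\mathbb R$ onto $\Theta$, and define
\begin{equation}\label{bars}
\bar\theta_i=\Pi(\kappa_i-m_i),\qquad\bar u_i=m_i+\bar\theta_i,\qquad g_i(x)=r_ix+a_i+\tfrac12\bar u_i^2-(1+\bar\theta_i)\kappa_i .
\end{equation}
Write $v=u-\bar u_\alpha$ and $\eta=\theta-\bar\theta_\alpha$. By It\^o's formula and the defining property of $\Pi$, the $Q$-drift of $e^{-X}$ is
\begin{equation}\label{drift}
e^{-X}\big\{-g_\alpha(X)+\tfrac12v^2-v\eta+\eta(\kappa_\alpha-\bar u_\alpha)\big\},\qquad\text{where }\ \eta(\kappa_\alpha-\bar u_\alpha)\le0 .
\end{equation}

A \emph{frozen saddle} is a saddle point $(u,\theta)$ of the game with a fixed $C$ and a bound $b\ge1+\max_i|\bar u_i|$. For a frozen saddle we write
\[
Q=Q^{\theta,C},\qquad X=X^u,\qquad\xi=\xi^u,\qquad Y_t=E_Q[\xi\,|\,\F_t].
\]
Our constants will not depend on $b$.

\begin{lem}\label{frozen}
Consider a frozen saddle and a stopping time $\tau\le T$. Let $|u'|\le b$ and $u'=u$ on $[0,\tau]$, and let $F$ be a random variable with moments of all orders. Then
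\begin{align}
E_Q[\xi\,(X^{u'}_T-X_T)\,|\,\F_\tau]&\le0,\label{foc}\\
E_Q[\xi\,(1+F)\,|\,\F_\tau]&\le E_Q[\xi^{u'}e^F\,|\,\F_\tau],\label{tangent}\\
E_Q[\xi\,(1+J_\tau)\,|\,\F_\tau]&\le Ke^{\overline R|X_\tau|},\label{jumps}\\
E_Q\big[(\sqrt{\xi^{u'}}-\sqrt{\xi}\,)^2\big]&\le L(u',Q)-L(u,Q).\label{mid}
\end{align}
The process $Y$ is a supermartingale under every $Q^{\theta',C}$. The $P$-laws of $\sup_t|X_t|$, over all frozen saddles, form a tight family.
\end{lem}

\begin{proof}
For $A\in\F_\tau$, differentiate the loss of $u+s\one_A(u'-u)$ at $s=0+$. This gives \eqref{foc}. Since $\xi^{u'}e^F\ge\xi(1+F-X^{u'}_T+X_T)$, we obtain \eqref{tangent}. The choice $u'=u\one_{[0,\tau]}$, $F=J_\tau$ and \eqref{mom} give \eqref{jumps}. The left side of \eqref{mid} equals $L(u',Q)+L(u,Q)-2L(\frac{u+u'}2,Q)$, and $u$ is optimal under $Q$, so \eqref{mid} follows.

For $A\in\F_s$, replacing $\theta$ by $\theta'$ on $(s,t]\times A$ cannot increase the loss. This is the supermartingale property.

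Finally, $L(u,Q)\le L(0,Q)\le K$, so the negative part of $X_T$ is bounded in $L^2(Q)$ and hence in $L^1(P^m)$. As $X^0_T\le K$, the same is true of the negative part of $I^u_T$. Since $I^u$ is a $P^m$-martingale starting at zero, it is bounded in $L^1(P^m)$. Doob's maximal inequality gives the tightness.
\end{proof}

\subsection{Signalling through the drift}
The next result says that the rate matrix can act as if it observed $\int\chi\dd t$ plus an independent Gaussian error. Here $\chi$ may depend on the past of the chain.

\begin{thm}[Costless signalling]\label{signal}
Let $0\le t_0<t_1<T$. Let $(\theta,C)$ and $(\theta,\widehat C)$ be admissible, with $C=\widehat C$ on $[0,t_1]$. Let $\chi$ be $\mathbb F$-predictable and zero outside $(t_0,t_1]$, with $\theta\pm\chi\in\Theta$. For $y\in\mathbb R$ put
\[
\Psi=\mathcal N\bigg(\frac{\int_{t_0}^{t_1}\chi_t\dd t-y}{\sqrt{t_1-t_0}}\bigg),
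\]
where $\mathcal N$ is the standard normal distribution function. Then $(1-\Psi)G_T^{\theta,C}+\Psi G_T^{\theta,\widehat C}$ is a weak limit, in every $L^p$ with $1<p<\infty$, of densities of admissible scenarios.
\end{thm}

\begin{proof}
Divide $(t_0,t_1]$ into $2l$ equal intervals. Let $\phi_l$ be alternately $1$ and $-1$ on them, and zero elsewhere. Put
\[
\theta_l=\theta+\chi\phi_l,\qquad W_l=\int\phi_l\dd B,\qquad C_l=C\one_{\{W_l\le y\}}+\widehat C\one_{\{W_l>y\}} .
\]
Since $W_l$ is $\G_{t_1}$-measurable, $(\theta_l,C_l)$ is admissible. Its density is
\[
\one_{\{W_l\le y\}}G_T^{\theta_l,C}+\one_{\{W_l>y\}}G_T^{\theta_l,\widehat C}.
\]
We find the limit of the first term. The second is treated in the same way.

Write $Q=Q^{\theta,C}$ and $Q_l=Q^{\theta_l,C}$. For $s\in\mathbb R$ define the complex $Q$-martingales
\[
\mathcal M=\int(\chi+\mathrm is)\dd B^Q+\iint\frac{\chi}{1+\theta}\dd\widetilde N^Q,\qquad\Lambda^l=\mathcal E\Big(\int\phi_l\dd\mathcal M\Big).
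\]
As $\phi_l^2=1$ on $(t_0,t_1]$,
\begin{equation}\label{char}
\Lambda^l_T=\frac{\mathrm dQ_l}{\mathrm dQ}\exp\Big\{\mathrm is\Big(W_l-\int\phi_l\theta\dd t-\int\chi\dd t\Big)+\frac{s^2}2(t_1-t_0)\Big\}.
\end{equation}
Let $F$ be bounded. The predictable covariation of $E_Q[F|\F_t]$ with $\mathcal M$ has a density $\psi\in L^2(\mathrm dt\otimes Q)$, and
\[
E_Q[F\Lambda^l_T]-E_Q[F]=E_Q\int_0^T\Lambda^l_t\,\phi_l(t)\,\psi_t\dd t .
\]
We have $E_Q|\Lambda^l_t-\Lambda^l_{t'}|^2\le K_s|t-t'|$ for all $l$. Hence we may freeze $\Lambda^l$ on the cells of a fine partition, with an error that is small uniformly in $l$. On each cell $\int\phi_l\psi\dd t\to0$ in $L^2(Q)$, because $\phi_l\to0$ weakly. It follows that $E_Q[F\Lambda^l_T]\to E_Q[F]$.

Apply this to $F\exp(\mathrm is\int\chi\dd t)$, and note that $\int\phi_l\theta\dd t\to0$ pathwise. By \eqref{char} and \eqref{mom},
\[
E_{Q_l}[Fe^{\mathrm isW_l}]\longrightarrow E_Q\Big[F\exp\Big\{\mathrm is\int\chi\dd t-\frac{s^2}2(t_1-t_0)\Big\}\Big].
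\]
For $F\ge0$, the right side is the Fourier transform of a mixture of Gaussian laws, which has no atoms. L\'evy's continuity theorem gives $E_{Q_l}[F\one_{\{W_l\le y\}}]\to E_Q[F(1-\Psi)]$. The densities are bounded in every $L^p$, so bounded test variables suffice.
\end{proof}

\section{Applications}\label{sec:app}

In this section we apply the lemmas above to three variants of the game. Each removes one feature of the model, and in each the first order gap disappears. Assumption \ref{A2} is not used.

\subsection{A constant interest rate}
The following verification argument adapts the solution of \cite{ES,MM} to a constrained distortion and a nonzero constant rate. We include it to complete Corollary \ref{cor}.

Suppose that $r_i=r$ for all $i$. Put $\beta_t=e^{r(T-t)}$ and
\begin{gather*}
\kappa_i(t)=\int(e^{\beta_t\zeta}-1)\,\nu_i(\mathrm d\zeta),\qquad\theta^*_i(t)=\Pi(\kappa_i(t)-m_i),\qquad\pi^*_i(t)=\frac{m_i+\theta_i^*(t)}{\beta_t\sigma_i},\\
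g^*_i(t)=\beta_ta_i+\tfrac12(m_i+\theta^*_i(t))^2-(1+\theta^*_i(t))\kappa_i(t).
\end{gather*}
Let $(f_i)$ solve the Lipschitz system
\[
f_i'=g_i^*f_i-\sum_{j\ne i}\ \max_{x\in[C^l_{ij},C^u_{ij}]}x\,(f_j-f_i),\qquad f_i(T)=1 .
\]
Set $C^*_{ij}(t)=C^u_{ij}$ if $f_j(t)>f_i(t)$, and $C^*_{ij}(t)=C^l_{ij}$ otherwise.

\begin{thm}\label{const}
If $r_1=\dots=r_D$, the portfolio $\pi^*_{\alpha_{t-}}(t)$ and the scenario $(\theta^*_{\alpha_{t-}}(t),C^*(t))$ form a saddle point.
\end{thm}

\begin{proof}
The scenario is admissible because $C^*$ is deterministic. The $f_i$ are positive, since in reversed time they solve a linear system with nonnegative off-diagonal coefficients. The process $\beta_tX_t$ satisfies \eqref{X} with zero interest and with premiums, portfolio and claims multiplied by $\beta_t$. By the computation \eqref{drift}, the drift of $f_{\alpha_t}(t)e^{-\beta_tX_t}$ is nonpositive for $\pi^*$ and any admissible scenario. It is nonnegative for $(\theta^*,C^*)$ and any portfolio. For bounded portfolios the martingale parts are true martingales, by \eqref{mom}. Lemma \ref{bounded} extends the resulting inequality to all portfolios.
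\end{proof}

\subsection{Full recall, and a fixed distortion}

\begin{thm}\label{variants}
Let the interest rates $r_i\geq0$ be arbitrary.
\begin{enumerate}
\item If $C$ is allowed to be $\mathbb F$-predictable, the game has a value.
\item If $C$ is $\mathbb G$-predictable and $\Theta$ is a single point, then $\overline V-\underline V=o(\Delta)$ as $\Delta\to0$, uniformly over intervals contained in $[\underline C,\overline C]$.
\end{enumerate}
\end{thm}

\begin{proof}
Part (1) is contained in Lemma \ref{minimax}, as is the case $\Delta=0$ of (2). For $\Delta>0$, let $Q=Q^{\theta,C^l}$. Let $u_b$ be the portfolio of a frozen saddle for $C^l$ with bound $b$, and write $\xi_b=\xi^{u_b}$. By \eqref{mid}, $\xi_b$ converges in $L^1(Q)$ to some $\xi_\infty$ as $b\to\infty$.

Fix $\delta\in(0,1/(2\overline C))$, and put $\eps=\delta\Delta$ and $s=1-\eps$. For an admissible $C$, let
\[
F=\log(G_T^{\theta,C}/G_T^{\theta,C^l}),\qquad F'=F\one_{\{J_0\le l\}},\qquad F''=F-F'.
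\]
By \eqref{mom} and \eqref{rho}, we can choose $l=l(\delta)$ so that $E_Q[\xi^0e^{|F''|/\eps}]\le K$, with $K$ independent of $\delta$. Then \eqref{tangent} with $u'=0$ gives $E_Q[\xi_b|F''|]\le K\eps$. Apply \eqref{tangent} once more and let $b\to\infty$. For every bounded $u'$ we get
\[
L(u',Q^{\theta,C})=E_Q[\xi^{u'}e^F]\ge E_Q[\xi_\infty(1+F')]-K\eps .
\]
On the other hand, $|F'|\le K_\delta\Delta$, and the inequality between geometric and arithmetic means gives
\[
L(su_b,Q^{\theta,C})=E_Q\big[(\xi_be^{F'/s})^s(\xi^0e^{F''/\eps})^\eps\big]\le E_Q[\xi_b(1+F')]+K\eps+K_\delta\Delta^2 .
\]
The last expectation converges as $b\to\infty$, uniformly in $C$. Taking suprema over $C$ in both displays, we obtain $\overline L-\underline L\le K\delta\Delta+K_\delta\Delta^2$. Since $\delta$ is arbitrary, (2) follows.
\end{proof}

\begin{rem}
Assumption \ref{A2} cannot simply be omitted from Corollary \ref{cor}. Let $\Theta=\{\theta\}$ and $m_i=-\theta$ for all $i$. If $C$ depends on the claims only, then $u=0$ is optimal, by Jensen's inequality given $(\alpha,N)$. Against $u=0$, any admissible $C$ gives an average of the losses of such matrices, as one sees by conditioning on $B$. So this game has a value for all interest rates.
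\end{rem}

\section{Conclusion}\label{sec:concl}

We have shown that the information given to the rate matrix decides whether the insurer's game has a value. Under Assumptions \ref{A1} and \ref{A2}, with nondegenerate intervals for the transition rates, any dependence of the interest rate on the regime destroys the value. For intervals of equal length, the gap is of first order in that length. Letting the rate matrix depend on the past of the chain restores the value.

The constant $c$ in \eqref{lower} comes from a compactness argument and a Gaussian tail, and it may be very small. It would be of interest to compute the leading coefficient of the gap, and to treat other utility functions.

\appendix
\section{}

We first describe frozen saddles near the horizon. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $h\to0$. They stand for quantities with deterministic bounds that are \emph{uniform over all frozen saddles}. These bounds, and the constants, may depend on the parameters $M$, $y$ and $\eps$ fixed in each statement.

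For a frozen saddle, put $\widetilde Y_t=E_Q[\xi R_T/R_t\,|\,\F_t]$, so that $Y\le\widetilde Y\le\overline RY$. By martingale representation,
\[
\frac{\mathrm dY_t}{Y_{t-}}=z_t\dd B^Q_t+\int k_t(\zeta)\,\widetilde N^Q(\mathrm dt,\mathrm d\zeta)+\sum_{j\ne\alpha_{t-}}V_j(t)\dd\widetilde\Phi_j^Q(t).
\]
Let $\tilde z$ be the corresponding Brownian coefficient of the positive martingale $R\widetilde Y$. By the product rule,
\[
E_Q[\xi(X^{u'}_T-X_T)]=E_Q\int_0^T\widetilde Y\,(u'-u)(m_\alpha+\theta+\tilde z)\dd t .
\]
By Girsanov's theorem, the drift of $Y$ under $Q^{\theta',C}$ is $Y(\theta'-\theta)(z+\int k\dd\nu_\alpha)$. Lemma \ref{frozen} therefore gives, $\mathrm dt\otimes P$-a.e.,
\begin{equation}\label{VI}
(u'-u)(m_\alpha+\theta+\tilde z)\le0\quad(|u'|\le b),\qquad(\theta'-\theta)\Big(z+\int k\dd\nu_\alpha\Big)\le0\quad(\theta'\in\Theta).
\end{equation}
These are the first order conditions of \cite{MM} in the presence of constraints.

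\begin{lem}\label{expansion}
Fix $M>0$ and write $h=T-t$. On $\{|X_t|\le M\}$,
\begin{equation}\label{exp1}
\log Y_t=-X_t-hg_{\alpha_t}(X_t)+o(h),\qquad\log(\widetilde Y_t/Y_t)=hr_{\alpha_t}+o(h).
\end{equation}
Moreover, $\mathrm dt\otimes P$-a.e.\ on this set and for $j\ne\alpha_t$,
\begin{equation}\label{exp2}
\int k_t\dd\nu_{\alpha_t}=\kappa_{\alpha_t}+o(1),\qquad V_j(t)=h\,(g_{\alpha_t}-g_j)(X_t)+o(h).
\end{equation}
\end{lem}

\begin{proof}
Let $\bar X$ be the surplus when $u$ is replaced by $\bar u_\alpha$ after time $t$. By \eqref{tangent} with $F=0$, and by \eqref{drift},
\[
Y_t\le e^{-X_t}-E_Q\Big[\int_t^Te^{-\bar X_s}g_{\alpha_s}(\bar X_s)\dd s\,\Big|\,\F_t\Big]=e^{-X_t}\big(1-hg_{\alpha_t}(X_t)+o(h)\big).
\]
Indeed, the integrand is conditionally bounded in some $L^p$ with $p>1$, and its difference from its value at $s=t$ tends to zero in conditional probability, uniformly.

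For the reverse inequality, let $\bar Q$ be obtained by replacing $\theta$ by $\bar\theta_\alpha$ after $t$. Then $Y_t\ge E_{\bar Q}[\xi|\F_t]$. The process
\[
\Lambda_s=\exp\Big(X_t-\bar X_s+\int_t^sg_\alpha(\bar X)\dd s'\Big),\qquad s\ge t,
\]
is the stochastic exponential of $-\int\bar u_\alpha\dd B^{\bar Q}+\iint(e^\zeta-1)\dd\widetilde N^{\bar Q}$, and it is a $\bar Q$-martingale by \eqref{mom}. It defines a measure $Q^*$ under which, after $t$, the drift of $B$ is $-m_\alpha$, the claim intensity is $(1+\bar\theta_\alpha)e^\zeta\nu_\alpha$, and the rates are $C$. With $F=\int_t^T(g_\alpha(\bar X)-r_\alpha)\dd s$,
\[
\xi=e^{-X_t}\Lambda_T\frac{R_t}{R_T}\,e^{-F-(X_T-\bar X_T)}\ge e^{-X_t}\Lambda_T\frac{R_t}{R_T}\big(1-F-(X_T-\bar X_T)\big).
\]
The variable $(X_T-\bar X_T)/R_T$ has conditional mean zero under $Q^*$. Hence
\[
Y_t\ge e^{-X_t}E_{Q^*}\Big[\frac{R_t}{R_T}(1-F)\,\Big|\,\F_t\Big]=e^{-X_t}\big(1-hg_{\alpha_t}(X_t)+o(h)\big).
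\]
This proves the first expansion in \eqref{exp1}.

Next, $|R_T/R_t-e^{hr_{\alpha_t}}|\le Kh\one_{\{J_t>0\}}$. Apply \eqref{tangent} with $u'=u\one_{[0,t]}$ and $F=l\one_{\{J_t>0\}}$. H\"older's inequality gives
\[
l\,E_Q[\xi\one_{\{J_t>0\}}\,|\,\F_t]\le K+Ke^lh^{1-1/q}\qquad\text{for every }l>0.
\]
So this conditional expectation is $o(1)$, and the second expansion follows.

By right continuity, and since $M$ is arbitrary, \eqref{exp1} and \eqref{jumps} hold for all $t$ outside one null set. At a jump of the chain into $j$, the ratio $Y_t/Y_{t-}$ equals $1+V_j(t)$. At a claim of size $\zeta$, it equals $1+k_t(\zeta)$. A predictable inequality that holds at every jump holds almost everywhere for the compensator. This gives the formula for $V_j$. It also gives $0\le1+k_t(\zeta)\le Ke^{\overline R\zeta}$, and $1+k_t(\zeta)=e^\zeta+o(1)$ for $\zeta$ in bounded sets. Dominated convergence completes the proof.
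\end{proof}

We now restrict attention to paths without claims. Let $P^0\ll P$ be the measure with density process
\[
\one_{\{Z_t=0\}}\exp\int_0^t\nu_{\alpha_s}((0,\infty))\dd s .
\]
This density is bounded. Under $P^0$ there are no claims, $X$ is continuous, and $(B,\alpha)$ has the same law as under $P$. Put $t_0=T-h$. Let $P^{y,h}$ be the measure equivalent to $P^0$ that gives $B$ the drift $y/h$ on $[t_0,T]$, and denote its expectation by $E^{y,h}$. Thus $P^{0,h}=P^0$. Finally, let $\HH_t=\F_t\vee\sigma(\alpha_s:s\le T)$. The process $B$ is an $(\HH_t)$-Brownian motion under $P^0$.

\begin{lem}\label{local}
Fix $M>1$, $y\in\mathbb R$ and $\eps\in(0,1)$. Let $\tau=\inf\{t\ge t_0:|X_t|\ge M\}\wedge T$. Then
\begin{enumerate}
\item $E^{y,h}\big[\int_{t_0}^\tau(v^2+\eta^2)\dd t\,\big|\,\HH_{t_0}\big]=o(h)$ on $\{J_{t_0}\le2\}$;
\item $P^0\big(\sup_{t\ge t_0}|X_t-X_{t_0}|\ge\eps\,\big|\,\HH_{t_0}\big)=O(h^3)$ on $\{J_{t_0}\le2,\ |X_{t_0}|\le M-1\}$;
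\item $P^{y,h}\big(|X_T-X_{t_0}-y\bar u_{\alpha_T}|>\eps\big)=o(1)$.
\end{enumerate}
\end{lem}

\begin{proof}
For (1) we may assume that $|X_{t_0}|<M$. On $[t_0,\tau]$ consider
\[
\delta_t=\Big(\log Y_t+X_t+(T-t)g_{\alpha_t}(X_t),\ \ \log(\widetilde Y_t/Y_t)-(T-t)r_{\alpha_t}\Big).
\]
By \eqref{exp1}, $|\delta|=o(h)$. Its Brownian coefficient is
\[
w=(z+\varrho u,\ \tilde z-z),\qquad\text{where }\varrho=1+(T-t)r_\alpha .
\]
By \eqref{exp2}, for a suitable $\omega=|w|+o(1)$,
\[
|m_\alpha+\theta+\tilde z-(\eta-\varrho v)|\le K\omega,\qquad\Big|z+\int k\dd\nu_\alpha-(\kappa_\alpha-\bar u_\alpha-\varrho v)\Big|\le K\omega .
\]
Take $u'=\bar u_\alpha$ and $\theta'=\bar\theta_\alpha$ in \eqref{VI}. Since $\eta$ is bounded and $\eta(\kappa_\alpha-\bar u_\alpha)\le0$, we get
\[
\varrho v^2\le v\eta+K|v|\omega,\qquad\varrho v\eta\le K\omega .
\]
If $|u|<b$, then $m_\alpha+\theta+\tilde z=0$, and so $|\eta|\le K(|v|+\omega)$. The same bound holds if $|u|=b$, because then $|v|\ge1$. Therefore
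\begin{equation}\label{veta}
v^2+\eta^2\le K(\omega+\omega^2).
\end{equation}

In particular, $|u|+|z|+|\tilde z|\le K(1+|w|)$. The compensators of the relative jumps of $Y$ and $\widetilde Y$ have bounded densities, by \eqref{exp2} and $Y\le\widetilde Y\le\overline RY$. Between jumps, $\mathrm d\delta-w\dd B$ is thus a drift of size at most $K(1+|w|^2)$. Under $P^{y,h}$, the drift of $|\delta|^2$ between jumps is then at least
\[
|w|^2-2|\delta|\Big(\frac{|y|}h|w|+K(1+|w|^2)\Big)\ge\tfrac12|w|^2-o(1).
\]
On $\{J_{t_0}\le2\}$ the process $|\delta|^2$ is $o(h^2)$ and has at most two jumps. It\^o's formula and localization give
\begin{equation}\label{bmo}
E^{y,h}\Big[\int_\varsigma^\tau|w|^2\dd t\,\Big|\,\HH_\varsigma\Big]=o(h)
\end{equation}
for all $(\HH_t)$-stopping times $\varsigma\in[t_0,\tau]$. Now (1) follows from \eqref{veta} and the Cauchy--Schwarz inequality.

For $y=0$, \eqref{bmo} gives $E^0[\int_\varsigma^\tau u^2\dd t\,|\,\HH_\varsigma]\le Kh$ for all such $\varsigma$. Iterating this bound (the energy inequality) yields $E^0[(\int_{t_0}^\tau u^2\dd t)^3\,|\,\HH_{t_0}]\le6(Kh)^3$. By the Burkholder--Davis--Gundy inequality,
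\begin{equation}\label{six}
E^0\Big[\sup_{t_0\le t\le\tau}|X_t-X_{t_0}|^6\,\Big|\,\HH_{t_0}\Big]\le Kh^3\qquad\text{on }\{J_{t_0}\le2\}.
\end{equation}
This implies (2).

For (3), let $B^y$ be the Brownian part of $B$ under $P^{y,h}$. On $\{J_{t_0}=0\}$ and for $t\in[t_0,\tau]$,
\[
X_t-X_{t_0}-y\bar u_{\alpha_T}\frac{t-t_0}h=\int_{t_0}^t(a_\alpha+r_\alpha X+m_\alpha u)\dd s+\int_{t_0}^tu\dd B^y+\frac yh\int_{t_0}^tv\dd s .
\]
By (1), the supremum of the absolute value of the right side has conditional mean $o(1)$. If this supremum is less than $1$ and $|X_{t_0}|\le M-1-|y|\max_i|\bar u_i|$, then $\tau=T$. The law of $(X_{t_0},\alpha)$ does not depend on $y$, and $P^0(J_{t_0}>0)=O(h)$. Since $M$ is arbitrary, (3) follows from the tightness in Lemma \ref{frozen}.
\end{proof}

The next lemma says that no event of $\G_T$ can tell reliably on which side of a given level the surplus ends.

\begin{lem}\label{memory}
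Let Assumption \ref{A2} hold with regime $n$, and let $r_j\ne r_n$ for some $j$. For each $x^*\in\mathbb R$ there is $\eps\in(0,1)$ such that, for every frozen saddle and every $H\in\G_T$,
\[
P^0\big(\{\alpha_T=n,\ X_T>x^*+\eps\}\setminus H\big)+P^0\big(\{\alpha_T=n,\ X_T<x^*-\eps\}\cap H\big)\ge\eps .
\]
\end{lem}

\begin{proof}
Let $\iota(x^*,\eps)$ be the infimum of the left side over $H$. Suppose that the assertion is false. Then there is a sequence of frozen saddles, with surplus processes $X^l$, such that $\iota_l(x^*,\eps)\to0$ for every $\eps>0$.

\emph{Step 1: from one level to all levels.} Under $P^0$, the $\F_T$-measurable variables are functions of $(B,\alpha)$, and the $\G_T$-measurable ones are the functions of $B$. Let $S$ be the map that adds $y(t-t_0)^+/h$ to the path of $B$. It carries $P^0$ to $P^{y,h}$, preserves $\G_T$, and leaves $\alpha$ and $X^l_{t_0}$ unchanged. By Assumption \ref{A2}, $\bar u_n=\kappa_n>0$. Lemma \ref{local}(3), applied with $y$ and with $0$, gives
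\begin{equation}\label{shift}
\sup_lP^0\big(\alpha_T=n,\ |X^l_T\circ S-X^l_T-y\kappa_n|>\eps\big)=o(1).
\end{equation}

Take events $H_l$ whose errors at the level $x^*$, with margin $\eps$, tend to zero under $P^0$. For fixed $h$ they also tend to zero under $P^{y,h}$. Using the events $S^{-1}H_l$ and \eqref{shift}, and then letting $h\to0$, we obtain $\iota_l(x^*-y\kappa_n,2\eps)\to0$. As $y$ is arbitrary, $\iota_l(x,\eps)\to0$ for all $x$ and $\eps$.

Consider a finite grid of levels with mesh $\eps$, and count how many of the corresponding events occur. Outside the error events, this count determines $X^l_T$ to within $3\eps$, provided that $\alpha_T=n$ and $X^l_T$ lies in the range of the grid. Tightness and a diagonal argument give $\G_T$-measurable variables $\widehat X^l$ with
\begin{equation}\label{hat}
(X^l_T-\widehat X^l)\one_{\{\alpha_T=n\}}\longrightarrow0\quad\text{in $P^0$-probability.}
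\end{equation}

\emph{Step 2: a short visit to regime $j$.} Put $d_i(x)=r_ix+a_i+m_i\bar u_i$. The function $d_j-d_n$ has exactly one zero $x^\dagger$. The variables $X^l_T$ cannot converge in probability to $x^\dagger$ on $\{\alpha_T=n\}$. Otherwise $X^l_T\circ S$ would do so too, contrary to \eqref{shift} with $y\neq0$. By tightness and Lemma \ref{local}(3), we can pass to a subsequence and find a compact interval $\mathcal I\not\ni x^\dagger$ such that
\[
A_l=\{\alpha_{t_0}=n,\ X^l_{t_0}\in\mathcal I\}
\]
satisfies $P^0(A_l)\ge c$ for all $l$ and all small $h$. Choose $M$ with $\mathcal I\subset[1-M,M-1]$, and let $\phi$ be the truncation at $\pm M$.

Let $\Omega_0$ be the event that $\alpha=n$ on $[t_0,T]$. Let $\Omega_1$ be the event that $\alpha_{t_0}=n$ and that the chain then jumps exactly twice, to $j$ before $t_0+h/3$ and back to $n$ after $T-h/3$. Put
\[
e_l=E^0[\one_{A_l}\phi(X^l_T)\,|\,\Omega_1]-E^0[\one_{A_l}\phi(X^l_T)\,|\,\Omega_0].
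\]
Given either event, $(B,\alpha|_{[0,t_0]})$ has the same law as it has given $\{\alpha_{t_0}=n\}$. So $\one_{A_l}\phi(\widehat X^l)$ has the same mean given $\Omega_0$ and given $\Omega_1$. By \eqref{hat}, $e_l\to0$ for each fixed $h$.

On the other hand, Lemma \ref{local}(1),(2) and \eqref{six} show that, on $A_l\cap(\Omega_0\cup\Omega_1)$,
\[
E^0[\phi(X^l_T)\,|\,\HH_{t_0}]=E^0[X^l_\tau\,|\,\HH_{t_0}]+O(h^3)=X^l_{t_0}+\int_{t_0}^Td_{\alpha_t}(X^l_{t_0})\dd t+o(h).
\]
Since $d_j-d_n$ has a constant sign on $\mathcal I$, we get $|e_l|\ge\frac{ch}3\min_{\mathcal I}|d_j-d_n|-o(h)$ for all $l$. For small $h$ this is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Step 1: the upper bound.} By Lemma \ref{minimax}, the game with $C$ fixed at $C^l$ has a value $L_0$, and $L_0\le\underline L$. This settles the case $\Delta=0$. Otherwise put $\eps=\Delta/\overline C\in(0,1)$. For an admissible $(\theta,C)$, let $\rho=G^{\theta,C}/G^{\theta,C^l}$. By \eqref{rho},
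\[
\rho_T\,\xi^{(1-\eps)u}=(\xi^u)^{1-\eps}\big(\xi^0\rho_T^{1/\eps}\big)^\eps\le\xi^u+\eps\,\xi^0e^{K(1+J_0)} .
\]
Take expectations under $Q^{\theta,C^l}$ and use \eqref{mom}. This gives $\overline L\le L_0+K\Delta$, which proves \eqref{upper}.

\emph{Step 2: two deviations from a frozen saddle.} We turn to \eqref{lower}, and assume that $\Delta_{nj}>0$. Suppose that $r_n>r_j$. In the other case, the two events $A^\pm$ below are interchanged. Write
\[
g_n(x)-g_j(x)=(r_n-r_j)(x-x^*).
\]
Take $\eps$ from Lemma \ref{memory}. Choose $M$ such that $P^0(\sup_t|X_t|>M-1)\le\eps/4$ for all frozen saddles.

Consider a frozen saddle whose scenario $(\theta,C)$ is admissible. Put $t_0=T-h$, $t_1=T-h/2$ and $\gamma=\frac12\min(\theta^+-\bar\theta_n,\ \bar\theta_n-\theta^-)>0$. Define
\[
A^\pm=\{Z_{t_0}=0,\ \alpha_{t_0}=n,\ |X_{t_0}|\le M-1,\ \pm(X_{t_0}-x^*)\ge\eps/2\}.
\]
Let $\Gamma$ be the event on which $Z_T=0$, $J_{t_0}=0$, $\sup_{t\ge t_0}|X_t-X_{t_0}|<\eps/4$, and the set $\{t\in(t_0,t_1]:|\eta_t|\le\gamma\}$ has measure at least $h/4$. By Lemma \ref{local}(1),(2),
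\[
P^0(\{|X_{t_0}|\le M-1\}\setminus\Gamma)=o(1).
\]
For small $h$ and any $H\in\G_T$, Lemma \ref{memory} applied to $H^c$ now shows that the event $\Gamma\cap((A^+\cap H)\cup(A^-\setminus H))$ has $P^0$-probability at least $\eps/2$. By \eqref{mom} and the Cauchy--Schwarz inequality,
\begin{equation}\label{both}
Q(\Gamma\cap A^+\cap H)+Q(\Gamma\cap A^-\cap H^c)\ge c,\qquad H\in\G_T .
\end{equation}
Until $h$ is fixed at the end of Step 3, constants do not depend on $h$.

For each sign we define a signal and a response. Let $\chi_t=\gamma\one_{A^\pm}$ at the times $t\in(t_0,t_1]$ with $|\theta_t-\bar\theta_n|\le\gamma$, until these times have total length $h/4$. Let $\chi_t=0$ otherwise. Then $\theta\pm\chi\in\Theta$. The weight $\Psi$ of Theorem \ref{signal} satisfies
\[
\Psi\le\Psi_1:=\mathcal N\Big(\frac{\gamma h/4-y}{\sqrt{h/2}}\Big),
\]
with equality on $A^\pm\cap\Gamma$. Outside $A^\pm$ it equals $\Psi_0:=\mathcal N(-y/\sqrt{h/2})$. Choose $y=y(h)$ so large that $\Psi_0\le h^3\Psi_1$.

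Let $\widehat C$ agree with $C$, except in the entry $(n,j)$ at the times $t>t_1$ with $Z_{t-}=0$. There we put $\widehat C_{nj}=C^u_{nj}$ for the sign $+$, and $\widehat C_{nj}=C^l_{nj}$ for the sign $-$. The scenario $(\theta,\widehat C)$ is admissible. The ratio $\rho=G^{\theta,\widehat C}/G^{\theta,C}$ equals $1$ up to $t_1$, is constant after the first claim, and satisfies
\[
\mathrm d\rho_t=\rho_{t-}\one_{\{\alpha_{t-}=n\}}\big(\widehat C_{nj}/C_{nj}-1\big)\dd\widetilde\Phi^Q_j(t).
\]

Let $\varsigma$ be the first time $t\in(t_0,T]$ with $Z_t=0$ at which either $|X_t-X_{t_0}|=\eps/4$ or the chain makes its third jump after $t_0$. Put $\varsigma=\infty$ if there is no such time. By \eqref{rho}, there is a constant $K_1$ such that $\rho_{t\wedge\varsigma}\ge c$ and $|\rho_{t\wedge\varsigma}-1|\le K_1\Delta_{nj}$ for all $t$. Put $\tilde\rho=\min(\rho_T,1+K_1\Delta_{nj})$. Again by \eqref{rho},
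\begin{equation}\label{trunc}
|\tilde\rho-1|\le K\min\{1,\ \Delta_{nj}(1+J_{t_0})\},\qquad|\tilde\rho-\rho_{\varsigma\wedge T}|\le K\Delta_{nj}(1+J_\varsigma)\one_{\{\varsigma\le T\}} .
\end{equation}

\emph{Step 3: one of the deviations is profitable.} For each sign, with $A=A^\pm$, write $E_Q[\xi\Psi(\tilde\rho-1)]=T_1+T_2+T_3$, where
\begin{gather*}
T_1=E_Q[\one_A\xi\Psi(\rho_{\varsigma\wedge T}-1)],\qquad T_2=E_Q[\one_A\xi\Psi(\tilde\rho-\rho_{\varsigma\wedge T})],\\
T_3=\Psi_0E_Q[\one_{A^c}\xi(\tilde\rho-1)].
\end{gather*}
Use \eqref{trunc}, and \eqref{jumps} at the times $0$ and $\varsigma\wedge T$. Since $|X_\varsigma|\le M$ on $A\cap\{\varsigma\le T\}$,
\[
|T_3|\le K\Psi_1\Delta_{nj}h^3,\qquad|T_2|\le K\Psi_1\Delta_{nj}\,Q(A\cap\{\varsigma\le T\}).
\]
The density of $P^0$ is at least $1$ at time $\varsigma$, and $P^0(J_{t_0}\ge3)=O(h^3)$. Lemma \ref{local}(2) thus gives
\[
P(A\cap\{\varsigma\le T\})\le P^0(A\cap\{\varsigma\le T\})=O(h^3).
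\]
By H\"older's inequality and \eqref{mom}, $|T_2|\le K\Psi_1\Delta_{nj}h^{9/4}$.

The variable $\one_A\Psi$ is $\F_{t_1}$-measurable, and $\rho$ stopped at $\varsigma$ is a bounded $Q$-martingale. Its covariation with $Y$ gives
\[
T_1=E_Q\Big[\one_A\Psi\int_{t_1}^T\one_{\{t\le\varsigma,\ \alpha_{t-}=n\}}\,\rho_{t-}Y_{t-}\,(\widehat C_{nj}-C_{nj})(t)\,V_j(t)\dd t\Big].
\]
Wherever the integrand is nonzero on $A^\pm$, we have $|X_{t-}|\le M$ and $\pm(X_{t-}-x^*)\ge\eps/4$. For small $h$, Lemma \ref{expansion} gives $Y_{t-}\ge c$ and $\pm V_j(t)\ge c(T-t)$ there. So the integrand is nonnegative, and
\[
T_1^\pm\ge c\,\Psi_1E_Q[\one_{A^\pm\cap\Gamma}\,\Sigma^\pm],
\]
where
\[
\Sigma^+=\int_{t_1}^T(T-t)(C^u_{nj}-C_{nj}(t))\dd t,\qquad\Sigma^-=\int_{t_1}^T(T-t)(C_{nj}(t)-C^l_{nj})\dd t .
\]
We have $\Sigma^++\Sigma^-=\Delta_{nj}h^2/8$. Because $C$ is $\mathbb G$-predictable, the event $H=\{\Sigma^+\ge\Sigma^-\}$ belongs to $\G_T$. Hence \eqref{both} gives $T_1^++T_1^-\ge c\,\Psi_1\Delta_{nj}h^2$.

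For small $h$ this dominates the bounds on $T_2$ and $T_3$. Fix such an $h$. Neither $h$ nor $\Psi_1$ depends on the frozen saddle or on the intervals. For one of the two signs we obtain
\begin{equation}\label{gain}
E_Q[\xi\Psi(\tilde\rho-1)]\ge c\,\Delta_{nj} .
\end{equation}

\emph{Step 4: the lower bound.} Let $d>\overline L-\underline L$. By Lemma \ref{bounded}, there are a bounded portfolio $u'$ and an admissible $(\theta',C)$ with
\[
\sup_{Q'\in\mathcal Q}L(u',Q')-\inf_{u''}L(u'',Q^{\theta',C})\le d .
\]
Take a frozen saddle $(u,\theta)$ for this $C$, with $b\ge\|u'\|_\infty$. Then
\[
\inf_{u''}L(u'',Q^{\theta',C})\le L(u,Q)\le L(u',Q)\le\sup_{Q'\in\mathcal Q}L(u',Q'),
\]
so these four numbers are within $d$ of each other. By \eqref{mid}, the variable $F=\sqrt{\xi^{u'}}-\sqrt\xi$ satisfies $E_Q[F^2]\le d$.

Take the deviation for which \eqref{gain} holds. Since $\tilde\rho\le\rho_T$, Theorem \ref{signal} gives
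\[
E_Q[\xi^{u'}\Psi(\tilde\rho-1)]\le\sup_{Q'\in\mathcal Q}L(u',Q')-L(u',Q)\le d .
\]
By \eqref{trunc} and \eqref{jumps}, $|\tilde\rho-1|\le K$ and $E_Q[\xi(\tilde\rho-1)^2]\le K\Delta_{nj}$. As $|\xi^{u'}-\xi|\le F^2+2|F|\sqrt\xi$, the Cauchy--Schwarz inequality yields
\[
E_Q\big[|\xi^{u'}-\xi|\,|\tilde\rho-1|\big]\le Kd+K\sqrt{d\,\Delta_{nj}} .
\]
Combining the last two displays with \eqref{gain}, we get $c\,\Delta_{nj}\le Kd+K\sqrt{d\,\Delta_{nj}}$. Hence $d\ge c\,\Delta_{nj}$, with a smaller constant $c$. Letting $d$ decrease to $\overline L-\underline L$ proves \eqref{lower}.
\end{proof}

\end{document}
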